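# The Smallest Costate Inclusion for a Differential Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary conditions for differential inclusions have been refined by shrinking the right side of the costate inclusion. We determine where this process must stop. Fix any compact valued multifunction that is measurable in time and Lipschitz in the state. Consider costate inclusions whose right side is convex, linearly bounded in the costate, and of closed graph in the state, velocity and costate. Such an inclusion is a necessary condition for all free endpoint problems with a convex Lipschitz running cost (measurable in time, $C^1$ in state and velocity) if and only if it contains the extended Euler–Lagrange inclusion. Conditions of Pontryagin type escape this bound because their graphs need not be closed in the state and velocity. We classify inclusions of that wider kind too, allowing nonsmooth convex running costs, when the velocity sets are convex and the Hamiltonian has a directional derivative along the arc. For convex valued data with essentially bounded growth and Lipschitz constants, we also show that the essential value condition at a free endtime is the smallest convex one with closed graph.

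## 1. Introduction

Fix an interval $[\alpha,\beta]$ and a multifunction $F:[\alpha,\beta]\times\mathbb R^n\rightrightarrows\mathbb R^n$. The problems discussed here have the form

$$
\begin{aligned}
&\text{Minimize } g(a,x(a),b,x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt\\
&\text{over arcs } x\in AC([a,b];\mathbb R^n),\ [a,b]\subset[\alpha,\beta],\ \text{with } \dot x(t)\in F(t,x(t))\ \text{a.e.},
\end{aligned}\tag{P}
$$

possibly with endpoint and state constraints. We hold $F$ fixed and let the other data vary. A solution of the differential inclusion is a *trajectory*; its domain is $[\alpha,\beta]$ unless another is named. With $B$ the closed unit ball, the standing hypotheses are as follows.

**(H1)** *The sets $F(t,x)$ are nonempty and compact, and $F(\cdot,x)$ is measurable.*

**(H2)** *There is an integrable $k\ge1$ such that, for all $t,x,y$,*
$$F(t,0)\subset k(t)B,\qquad F(t,y)\subset F(t,x)+k(t)|y-x|B .$$

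Convexity of $F(t,x)$ is assumed only where stated. We write $G_t$ for the graph of $F(t,\cdot)$, and $H(t,x,p)=\max_{e\in F(t,x)}\langle p,e\rangle$.

Three costate inclusions have been central to the theory of a minimizer $z$ when $L=0$. For convex velocity sets, Clarke [4] obtained the Hamiltonian inclusion

$$(-\dot p,\dot z)\in\partial H(t,z,p).\tag{1.1}$$

Kaskosz and Lojasiewicz [13] took instead any selection $\phi$ of $F$ that is Lipschitz in $x$ and has $\dot z=\phi(t,z)$. They proved the conditions of *Pontryagin type*

$$-\dot p\in\partial_x\langle p,\phi(t,z)\rangle,\qquad \langle p,\dot z\rangle=H(t,z,p).\tag{1.2}$$

Loewen and Vinter [15] deduced (1.2) by applying (1.1) to an auxiliary inclusion. By that route Rowland and Vinter [19] carried (1.2) over to free endtimes and measurable data, using the essential values of [6]. They emphasized that (1.1) and (1.2) complement one another.

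The third is the extended Euler–Lagrange inclusion

$$-\dot p\in\mathcal E(t,z,\dot z,p),\qquad \mathcal E(t,x,e,p):=\operatorname{co}\{q:(-q,p)\in N_{G_t}(x,e)\}.\tag{1.3}$$

It was developed by Loewen and Rockafellar [14], Mordukhovich [16], Ioffe [11], and Vinter and Zheng [22]; see [5, 21] for later accounts. It requires no convexity of $F$. For convex $F$ it implies (1.1) [11, 17].

Each of these results says that some set is large enough to serve in a costate inclusion. We ask how large such a set has to be. Theorem 2.1 answers this for every $F$ obeying (H1) and (H2). Among convex, linearly bounded inclusions with closed graph, those that are necessary conditions for smooth convex running costs are exactly those containing (1.3). Theorem 2.2 drops closedness in the state and velocity, so as to admit (1.2). For convex $F$ it gives a necessary criterion and a sufficient one, which coincide when the Hamiltonian has a directional derivative along the arc. Proposition 2.4 treats the endtime condition.

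The closest precedents are static. Clarke's generalized gradient is the smallest convex valued extension of the gradient with closed graph [4]. Ioffe [10] proved that the limiting subdifferential is minimal among subdifferentials obeying certain axioms on a whole class of functions. We know of no earlier lower bound of the present kind for a given differential inclusion. The sufficiency half of Theorem 2.2 is included to close the equivalence. It is related to Frankowska's linearization by convex processes [7], Ioffe's fans [9], approximate Jacobians [12], and Sussmann's variational generators [20].

The difficulty in Theorem 2.1 is that a costate inclusion is tested only at almost every time, and only along trajectories of the given $F$. A normal to $G_t$ at one point says nothing about normals along a trajectory through that point. Moreover, the points of $G_t$ where good normals exist might be missed by most trajectories. We use the Hamiltonian system of a regularized Hamiltonian. This system need not generate a flow, but it has divergence zero. Ambrosio's superposition principle therefore supplies trajectories that visit any prescribed set of positive measure in phase space. A short pulse of running cost along such a trajectory then forces the required vector into the costate inclusion.

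The symbols $\hat N$ and $N$ denote the regular and limiting normal cones [18], and $\partial$ denotes Clarke's generalized gradient. We write $|T|$ for Lebesgue measure and $\|\cdot\|$ for the supremum norm. The set $\operatorname{ess}_{t\to\tau}f(t)$ consists of those $y$ for which $\{t:|t-\tau|<\varepsilon,\ |f(t)-y|<\varepsilon\}$ has positive measure for every $\varepsilon>0$. Measurability of the sets and multifunctions constructed below follows from the projection theorem and the rules in [18, Chapter 14].

## 2. Costate Rules

**Definition 2.1.** A *costate rule* assigns to each $t$, $(x,e)\in G_t$ and $p\in\mathbb R^n$ a convex, possibly empty, set $\mathcal A(t,x,e,p)\subset k(t)|p|B$. Its graph is required to be Lebesgue $\times$ Borel measurable, and each $\mathcal A(t,x,e,\cdot)$ to have closed graph. The rule is *robust* if $\mathcal A(t,\cdot,\cdot,\cdot)$ has closed graph for a.e. $t$.

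Any integrable bound can be accommodated by enlarging $k$. Both $\mathcal E$ and $\{q:(q,e)\in\partial H(t,x,p)\}$ are robust rules. The *robust hull* of a rule is

$$\mathcal A^\sharp(t,x,e,p)=\operatorname{co}\{\lim q_i:\ q_i\in\mathcal A(t,x_i,e_i,p_i),\ (x_i,e_i,p_i)\to(x,e,p)\}.$$

For each $t$ it has compact convex values and closed graph. If $\mathcal A$ is robust, then $\mathcal A^\sharp=\mathcal A$ for a.e. $t$.

**Definition 2.2.** A *test* is a function $L(t,x,e)$, measurable in $t$, with $L(\cdot,0,0)$ integrable, which is convex and Lipschitz in $(x,e)$ with a constant independent of $t$. It is *smooth* if it is $C^1$ in $(x,e)$. A rule $\mathcal A$ is *valid along* the trajectory $z$ if the following holds. Whenever $z$ minimizes $\int_\alpha^\beta L(t,x,\dot x)\,dt$ over all trajectories, for some test $L$, there is an arc $p$ with $p(\alpha)=p(\beta)=0$ and

$$-\dot p\in\operatorname{co}\{q-l_x:\ (l_x,l_e)\in\partial L(t,z,\dot z),\ q\in\mathcal A(t,z,\dot z,p-l_e)\}\quad\text{a.e.}\tag{2.1}$$

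It is *valid for smooth tests* along $z$ if this holds for smooth $L$.

For a smooth test, (2.1) is the usual way of adding a running cost to a costate inclusion:

$$-\dot p+L_x(t,z,\dot z)\in\mathcal A\big(t,z,\dot z,\,p-L_e(t,z,\dot z)\big).\tag{2.2}$$

The demand is a weak one. It involves only global minimizers, no constraints, and no maximum condition.

**Theorem 2.1.** *Assume* (H1) *and* (H2).

(a) *If a costate rule $\mathcal A$ is valid for smooth tests along every trajectory, then for a.e. $t$*
$$\mathcal E(t,x,e,p)\subset\mathcal A^\sharp(t,x,e,p)\qquad\text{for all }(x,e)\in G_t,\ p\in\mathbb R^n .$$

(b) *For a robust rule $\mathcal A$ the following are equivalent:*

1. *$\mathcal A$ is valid for smooth tests along every trajectory;*
2. *for a.e. $t$, $\mathcal E(t,\cdot,\cdot,\cdot)\subset\mathcal A(t,\cdot,\cdot,\cdot)$ everywhere;*
3. *$\mathcal A$ is valid along every trajectory.*

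Thus there is no $F$, autonomous or otherwise, for which (1.3) can be improved within the class of robust rules. Also, a robust rule that passes the smooth tests inherits every known necessary condition based on (1.3), including those with state constraints and free endtimes [21].

We turn to rules that need not be robust. Let $F$ be convex valued and let $z$ be a trajectory. Put

$$\hat H(t,u,p)=H(t,z(t)+u,p)-\langle p,\dot z(t)\rangle,\qquad \mathcal N(t)=\{p:\hat H(t,0,p)=0\}.$$

The closed convex cone $\mathcal N(t)$ consists of the costates that satisfy the maximum condition. For $p\in\mathcal N(t)$ define

$$D^-(t,p;v)=\lim_{\varepsilon\downarrow0}\ \liminf_{s\downarrow0}\ \min_{|p'-p|\le\varepsilon}\frac{\hat H(t,sv,p')}{s},$$

and define $D^+$ in the same way with $\limsup$. Both are finite, and positively homogeneous and Lipschitz in $v$. By (H2),

$$D^-(t,p;v)=\liminf_{s\downarrow0,\ v'\to v,\ p'\to p}\hat H(t,sv',p')/s .\tag{2.3}$$

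**Theorem 2.2.** *Let $F$ be convex valued, $z$ a trajectory, and $\mathcal A$ a costate rule. Consider the conditions*

$$\inf\{\langle q,v\rangle:q\in\mathcal A(t,z(t),\dot z(t),p)\}\le D^\pm(t,p;v)\quad\text{for a.e. }t,\ \text{all }p\in\mathcal N(t),\ v\in\mathbb R^n,\tag{2.4$^\pm$}$$

*where $\inf\emptyset=+\infty$.*

(a) *If $\mathcal A$ is valid along $z$, then $(2.4^+)$ holds.*

(b) *If $(2.4^-)$ holds, then $\mathcal A$ is valid along $z$.*

*In particular, if $D^-=D^+$ for a.e. $t$, then* (2.4) *characterizes validity along $z$.*

The equality $D^-=D^+$ holds when each $G_t$ is semialgebraic, because a bounded semialgebraic function of $s$ has a limit at $0$. It also holds for smooth control systems, where the criterion becomes explicit.

**Corollary 2.3.** *Let $F(t,x)=\operatorname{co}f(t,x,U)$ with $U$ a compact metric space. Suppose $f$ is measurable in $t$, both $f$ and $f_x$ are continuous in $(x,u)$, and $|f(t,0,u)|,|f_x(t,x,u)|\le k(t)$. For a trajectory $z$ set*

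$$M(t)=\big\{A:\ (\dot z(t),A)\in\operatorname{co}\{(f,f_x)(t,z(t),u):u\in U\}\big\}.$$

*A rule is valid along $z$ if and only if, for a.e. $t$ and all $p\in\mathcal N(t)$, the set $\mathcal A(t,z(t),\dot z(t),p)$ meets $\{A^Tp:A\in M(t)\}$.*

When $M(t)$ is a single matrix, every valid rule therefore contains Pontryagin's adjoint equation. Choices of $A\in M(t)$ independent of $p$ correspond to the maximum principles indexed by relaxed controls, as in [3].

The Pontryagin type conditions fit in as follows. If $\phi$ is a Lipschitz selection through $\dot z$, then
$$\hat H(t,sv,p')\ge\langle p',\phi(t,z+sv)-\phi(t,z)\rangle .$$
Hence the set $\partial_x\langle p,\phi(t,z)\rangle$ satisfies $(2.4^-)$. Suppose now that a selection is prescribed through each point of each $G_t$, in any way that makes (1.2) a costate rule. That rule is valid by Theorem 2.2(b), so its robust hull contains $\mathcal E$ by Theorem 2.1(a). Whatever (1.2) gains over (1.3) is lost on passing to the robust hull.

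The free endtime condition of [6, 19] has a similar extremal property.

**Proposition 2.4.** *Let $F$ be convex valued and $k$ essentially bounded. Let $\Theta:(\alpha,\beta)\times\mathbb R^n\times\mathbb R^n\rightrightarrows\mathbb R$ have convex values and relatively closed graph. The following are equivalent.*

1. *Whenever $g\in C^1$ and a trajectory $z$ on $[a,b]$, with $a<b<\beta$, minimizes $g(b',x(b'))$ over all trajectories $x$ on intervals $[a,b']$ with $x(a)=z(a)$, we have $g_t(b,z(b))\in\Theta\big(b,z(b),-g_x(b,z(b))\big)$.*
2. *$\Theta(\tau,x,p)\supset\operatorname{co}\operatorname{ess}_{t\to\tau}H(t,x,p)$ for all $(\tau,x,p)$.*

Three examples in $\mathbb R^2$ show that the restrictions in the theorems are needed.

*Example 1: without robustness there is no smallest rule.* Let $F(x)=\{0\}\times[-|x_1|,|x_1|]$ and $z=0$. By Corollary 2.3, a rule is valid along $z$ exactly when it meets the segment $[-|p_2|,|p_2|]\times\{0\}$ for every $p$. The single valued choices $(p_2,0)$ and $(-p_2,0)$ both qualify, and they come from selections. The choice $(|p_2|,0)$ also qualifies. It comes from no selection, since the right side of (1.2) is odd in $p$.

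*Example 2: running costs cannot be omitted.* Let $F(x)=[-1,1]\times\{x_1\}$. For a nonzero solution of (1.3), the component $p_1$ is affine and not identically zero, so $|\dot z_1|=1$ a.e. Delete the values of $\mathcal E$ at all points with $|e_1|<1$ and $p\ne0$. The result is a strictly smaller robust rule. It remains a necessary condition for problems with neither running cost nor state constraints.

*Example 3: in general no criterion imposed separately at each time characterizes validity.* Let $f_1(r)=r\sin\log|r|$ and $f_2(r)=r\cos\log|r|$, with $f_i(0)=0$. Put $F_i(x)=\{(0,f_i(x_1))\}$, $z=0$ and $\mathcal A\equiv\{0\}$.

This rule is valid along $z$ for each $F_i$. Indeed, every ray from the origin contains equilibria of $F_i$ arbitrarily near $0$. If $z$ minimizes a test, the convex function $y\mapsto\int L(t,y,0)\,dt$ is therefore minimal at $0$. So $z$ minimizes the same test for the system $\dot x=0$, whose rule $\mathcal E$ is $\{0\}$, and Theorem 2.1(b) applies.

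Now use $F_1$ on $[0,1]$ and $F_2$ on $(1,2]$, and take $L=|e_2|-x_1/2$. The cost of a trajectory is $|f_1(x_1)|+|f_2(x_1)|-x_1\ge0$, so $z$ is a minimizer. But (2.1) requires $-\dot p_1=1/2$ with $p_1(0)=p_1(2)=0$, which is impossible.

## 3. Proof of Theorem 2.1

Two published results are needed. The first is the free endpoint case of the extended Euler–Lagrange condition [11, 22], [21, Theorem 7.4.1].

**Theorem 3.1.** *Assume* (H1) *and* (H2). *If $z$ minimizes a $C^1$ function $g(x(\alpha),x(\beta))$ over all trajectories, then some arc $p$ satisfies* (1.3) *a.e. and $(p(\alpha),-p(\beta))=\nabla g(z(\alpha),z(\beta))$.*

The second is the stationary case of the superposition principle [1, Theorem 3.4].

**Theorem 3.2.** *Let $m$ be a probability measure on $\mathbb R^d$. Let $V(t,w)$ be a Borel vector field with $\iint|V|\,dm\,dt<\infty$ and $\operatorname{div}(V(t,\cdot)m)=0$ for a.e. $t$. Then there is a probability measure on $C([\alpha,\beta];\mathbb R^d)$, concentrated on absolutely continuous solutions of $\dot w=V(t,w)$, under which $w(t)$ has law $m$ for every $t$.*

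### Pulses of running cost

**Lemma 3.3.** *Given $C,\eta>0$, there is $\tau>0$ with the following property. Let $T$ be a set of positive measure contained in an interval of length at most $\tau$, and let $v$ be a unit vector. Then no arc $p$ satisfies all of*

- *$p(\alpha)=p(\beta)=0$;*
- *$|\dot p|\le k|p|+C1_T$ a.e.;*
- *$\langle-\dot p(t),v\rangle\ge\eta$ at a.e. $t\in T$ for which $|p(t)|\le\eta$.*

*Proof.* Put $C'=C\exp\int_\alpha^\beta k$. Choose $\tau$ so that $C'\tau\le\eta$ and $C'\int_Ik<\eta$ for every interval $I$ of length at most $\tau$. Let $T\subset I$ and let $p$ be such an arc. Gronwall's lemma, applied from both ends, shows that $p$ vanishes outside $I$ and that $\|p\|\le C'|T|\le\eta$. Hence
$$0=\int_I\langle-\dot p,v\rangle\,dt\ge\eta|T|-C'|T|\int_Ik>0,$$
a contradiction. ∎

The next lemma is a dynamic counterpart of the description of regular normals by smooth functions [18, Theorem 6.11].

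**Lemma 3.4.** *Let $\mathcal A$ be valid for smooth tests along $z$. Let $p_0,q_0$ be measurable functions on a measurable set $T_0$, with $(-q_0(t),p_0(t))\in\hat N_{G_t}(z(t),\dot z(t))$. Then $q_0(t)\in\mathcal A(t,z(t),\dot z(t),p_0(t))$ for a.e. $t\in T_0$.*

*Proof.* Suppose the inclusion fails at $t$. The set on the right is compact and convex, and the rule is locally bounded with closed graph in $p$. So there are a vector $v$ in a fixed countable dense subset of the unit sphere, and a rational $\eta>0$, such that

$$\langle q-q_0(t),v\rangle\ge\eta\quad\text{whenever }q\in\mathcal A(t,z(t),\dot z(t),p'),\ |p'-p_0(t)|\le\eta .\tag{3.1}$$

If failure occurs on a set of positive measure, one pair $(v,\eta)$ serves on a set $T$ of positive measure. Shrink $T$ so that $k$, $p_0$ and $q_0$ are bounded on it.

Let $\epsilon_t(s)$ be the supremum of $0$ and the quotients
$$\frac{\langle p_0(t),d\rangle-\langle q_0(t),u\rangle}{|(u,d)|},\qquad 0<|(u,d)|\le s,\quad (z(t)+u,\dot z(t)+d)\in G_t .$$
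By the definition of a regular normal, $\epsilon_t(s)\downarrow0$ as $s\downarrow0$. By Egorov's theorem we may shrink $T$ again so that $\epsilon_t\le\epsilon$ for all $t\in T$. Here $\epsilon$ is bounded, continuous and nondecreasing on $[0,\infty)$, and $\epsilon(0)=0$. The function

$$\Lambda(s)=\int_0^{2s}\epsilon(r)\,dr\tag{3.2}$$

is convex, Lipschitz and $C^1$. It satisfies $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda(s)\ge s\epsilon(s)$.

Finally, intersect $T$ with a short interval, keeping its measure positive. Define the smooth test

$$L(t,z(t)+u,\dot z(t)+d)=1_T(t)\big[\langle q_0(t),u\rangle-\langle p_0(t),d\rangle+\Lambda(|(u,d)|)\big].$$

It is nonnegative on $G_t$ and vanishes along $z$, so $z$ is a global minimizer. By (2.2) there is an arc $p$, vanishing at $\alpha$ and $\beta$, with

$$-\dot p+q_0\in\mathcal A(t,z,\dot z,p+p_0)\ \text{ on }T,\qquad -\dot p\in\mathcal A(t,z,\dot z,p)\ \text{ off }T .$$

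Thus $|\dot p|\le k|p|+C1_T$, where $C$ does not depend on the short interval. In view of (3.1), this contradicts Lemma 3.3. ∎

### Almost every point of phase space

For a positive integer $\sigma$ put

$$H_\sigma(t,x,\pi)=\max_{e\in F(t,x)}\Big[\langle\pi,e\rangle-\frac{\sigma|e|^2}{2k(t)}\Big].$$

This is measurable in $t$. On each bounded set of $(x,\pi)$, its absolute value and its Lipschitz constant are at most a constant times $k(t)$.

Let $e$ be a maximizer at $(x,\pi)$, and put $p=\pi-\sigma e/k(t)$. For $(x',e')\in G_t$, the bracket at $e'$ minus the bracket at $e$ equals

$$\langle p,e'-e\rangle-\frac{\sigma|e'-e|^2}{2k(t)},\tag{3.3}$$

and this is at most $H_\sigma(t,x',\pi)-H_\sigma(t,x,\pi)$. Every maximizer is a subgradient of the convex function $H_\sigma(t,x,\cdot)$. So at a point where $H_\sigma(t,\cdot,\cdot)$ is differentiable the maximizer is unique, and

$$e=\nabla_\pi H_\sigma\in F(t,x),\qquad(-\nabla_xH_\sigma,\,p)\in\hat N_{G_t}(x,e).\tag{3.4}$$

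**Proposition 3.5.** *If $\mathcal A$ is valid for smooth tests along every trajectory, then for each $\sigma$ and a.e. $(t,x,\pi)$,*

$$\nabla_xH_\sigma\in\mathcal A\Big(t,\,x,\,\nabla_\pi H_\sigma,\ \pi-\frac{\sigma}{k(t)}\nabla_\pi H_\sigma\Big).\tag{3.5}$$

*Proof.* By Rademacher's theorem, $H_\sigma(t,\cdot,\cdot)$ is differentiable a.e. Suppose (3.5) fails on a set of positive measure. Then it fails on a Borel set $Z$ of positive measure, consisting of differentiability points with $|(x,\pi)|<R$ for some $R$.

Take a smooth function $\chi(x,\pi)$ equal to $1$ on $RB$ and supported in the interior of $2RB$. Let $V$ be a Borel field equal a.e. to
$$\big(\nabla_\pi(\chi H_\sigma),\,-\nabla_x(\chi H_\sigma)\big).$$
Then $|V|\le Ck(t)$ a.e. Also, $V(t,\cdot)$ is supported in the interior of $2RB$ and has distributional divergence zero, since mixed distributional derivatives commute. Theorem 3.2 therefore applies, with $m$ the normalized Lebesgue measure on $2RB$.

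By Fubini's theorem, the expected time that the graph $(t,w(t))$ spends in a Borel set is the $dt\otimes m$ measure of that set. Hence there is a solution $w=(z,\pi)$ with two properties:

- its graph spends positive time in $Z$;
- at a.e. time, $w(t)$ is a differentiability point at which $V$ has the displayed value.

The set $\{t:|w(t)|<R\}$ is a countable union of intervals. It therefore contains a compact interval $I$ on which $T_0=\{t\in I:(t,w(t))\in Z\}$ has positive measure.

On $I$ we have $\dot z=\nabla_\pi H_\sigma\in F(t,z)$ a.e. By Filippov's existence theorem, $z|_I$ extends to a trajectory on $[\alpha,\beta]$. By (3.4), Lemma 3.4 applies to this trajectory, after deleting a null subset of $T_0$, with
$$q_0=\nabla_xH_\sigma(t,z,\pi),\qquad p_0=\pi-\sigma\dot z/k .$$
It gives (3.5) at $(t,w(t))$ for a.e. $t\in T_0$. This contradicts the choice of $Z$. ∎

No robustness was used here. Every valid rule, including any valid rule built from (1.2), contains the vector in (3.5) off a null set of phase space.

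### Passage to arbitrary normals

We prove (a). By Fubini's theorem, for a.e. $t$ the inclusion (3.5) holds for every $\sigma$ and a.e. $(x,\pi)$. Fix such a $t$.

Let $(-q,p)$ be a proximal normal to $G_t$ at $(x,e)$. For some $c>0$ and all $(x',e')\in G_t$,

$$\langle p,e'-e\rangle\le\langle q,x'-x\rangle+c|x'-x|^2+c|e'-e|^2 .$$

Choose $\sigma>2ck(t)$ and put $\pi=p+\sigma e/k(t)$. Comparison with the expression (3.3) shows that $e$ is the unique maximizer at $(x,\pi)$, and that

$$H_\sigma(t,x',\pi)-H_\sigma(t,x,\pi)\le\langle q,x'-x\rangle+c|x'-x|^2 .$$

Take $x'=x-sv$ and let $s\downarrow0$. Clarke's directional derivative of $H_\sigma(t,\cdot,\cdot)$ at $(x,\pi)$ in the direction $(v,0)$ is then at least $\langle q,v\rangle$.

That derivative can be computed from gradients outside any null set [4, Theorem 2.5.1]. So there are differentiability points $(x_i,\pi_i)\to(x,\pi)$ satisfying (3.5), with
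$$\nabla_xH_\sigma(t,x_i,\pi_i)\to\bar q,\qquad\langle\bar q,v\rangle\ge\langle q,v\rangle .$$
The maximizers $e_i$ at these points converge to $e$, because $F(t,\cdot)$ is continuous and $e$ is the unique maximizer. Hence $\pi_i-\sigma e_i/k(t)\to p$, and $\bar q\in\mathcal A^\sharp(t,x,e,p)$. Since $v$ was arbitrary and this set is compact and convex, it contains $q$.

Limiting normals are limits of proximal normals at nearby points. As $\mathcal A^\sharp(t,\cdot,\cdot,\cdot)$ has closed graph and convex values, it contains $\mathcal E(t,\cdot,\cdot,\cdot)$. This proves (a).

In (b), statement 1 implies 2 by (a), and 3 implies 1 trivially. It remains to show that $\mathcal E$ is valid.

Let $z$ minimize a test $L$. Apply Theorem 3.1 to the multifunction $\{(e,L(t,x,e)):e\in F(t,x)\}$ in the state $(x,x_0)$, with cost $x_0(\beta)-x_0(\alpha)$. The costate is $(p,-1)$, with $p(\alpha)=p(\beta)=0$.

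Since $L$ is Lipschitz, a regular normal $(y,-\lambda)$, $\lambda>0$, to the graph of $L(t,\cdot,\cdot)|_{G_t}$ makes $y$ a regular subgradient of $\lambda L$ plus the indicator of $G_t$. The sum rule [18, Corollary 10.9] and a passage to the limit therefore give

$$\dot p\in\operatorname{co}\{\xi:(\xi,p)\in\partial L(t,z,\dot z)+N_{G_t}(z,\dot z)\}.$$

This implies (2.1) for $\mathcal E$. ∎

## 4. Proof of Theorem 2.2

In this section $\mathcal A(t,p)$ stands for $\mathcal A(t,z(t),\dot z(t),p)$.

### Necessity

Suppose $(2.4^+)$ fails at $t$. Then for some $p\in\mathcal N(t)$, and some $v$ in a fixed countable dense subset of the unit sphere, there are rationals $c$ and $\eta>0$ with
$$D^+(t,p;v)<c,\qquad c+\eta<\inf_{q\in\mathcal A(t,p)}\langle q,v\rangle .$$

By the closed graph property, choose a rational $\varepsilon>0$ such that the second inequality persists for all costates within $3\varepsilon$ of $p$. Choose a rational vector $\pi$ with $|\pi-p|<\varepsilon$. The ball $\pi+\varepsilon B$ contains a ball about $p$. Hence, for some rational $s_0>0$,

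$$\langle q,v\rangle\ge c+\eta\quad\text{if }q\in\mathcal A(t,p'),\ |p'-\pi|\le2\varepsilon,\tag{4.1}$$

$$\min_{|p'-\pi|\le\varepsilon}\hat H(t,sv,p')\le cs\quad\text{for }0\le s\le s_0.\tag{4.2}$$

If failure occurs on a set that is not null, one choice of $(v,c,\eta,\varepsilon,\pi,s_0)$ serves on a set $T$ of positive measure. We may suppose that $k\le k_0$ on $T$, for a constant $k_0$, and that $T$ lies in an arbitrarily short interval.

Let $\Sigma=\{sv:0\le s\le s_0\}$ and $C_0=|c|+k_0(|\pi|+\varepsilon)$. Define the test

$$L(t,z+u,\dot z+d)=1_T(t)\big[-\langle\pi,d\rangle+\varepsilon|d|+c\langle v,u\rangle+C_0\operatorname{dist}(u,\Sigma)\big].$$

Let $t\in T$ and $\dot z+d\in F(t,z+u)$. Let $sv$ be the point of $\Sigma$ nearest $u$, and let $p'$ attain the minimum in (4.2). Then

$$\langle\pi,d\rangle-\varepsilon|d|\le\hat H(t,u,p')\le cs+k_0(|\pi|+\varepsilon)|u-sv|\le c\langle v,u\rangle+C_0|u-sv| .$$

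So $L\ge0$ on $G_t$, and $z$ is a global minimizer.

For $t\in T$, every subgradient of $L$ along $z$ has $l_e\in-\pi+\varepsilon B$ and $\langle l_x,v\rangle\le c$. By (4.1), an arc satisfying (2.1) has $\langle-\dot p,v\rangle\ge\eta$ at a.e. $t\in T$ where $|p(t)|\le\varepsilon$. It also has $|\dot p|\le k|p|+C1_T$, with $C$ independent of the short interval. Lemma 3.3, with $\min(\eta,\varepsilon)$ in place of $\eta$, excludes such an arc. This proves (a).

### Sufficiency

We first treat a linear endpoint cost. The fixed point argument follows the pattern of existence proofs for equilibria in games.

**Lemma 4.1.** *Let $F$ be convex valued, and let $\mathcal A(t,p)$ have the properties in Definition 2.1 and satisfy $(2.4^-)$. If $z$ minimizes $\langle\zeta,x(\beta)-x(\alpha)\rangle$ over all trajectories, then there is an arc $p$ with $p(\alpha)=p(\beta)=-\zeta$ and $-\dot p\in\mathcal A(t,p)$ a.e.*

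*Proof.* Fix $\varepsilon\in(0,1)$. Let $\Pi_t$ be the projection onto $\mathcal N(t)$, and put

$$\mathcal A_\varepsilon(t,p)=\operatorname{co}\bigcup\{\mathcal A(t,p'):p'\in\mathcal N(t),\ |p'-\Pi_tp|\le\varepsilon\}.$$

For a.e. $t$ this set is nonempty, compact and convex. It has closed graph in $p$ and lies in $k(t)(|p|+1)B$. Set $r(t)=(|\zeta|+2)\exp\int_t^\beta k$.

Let $\omega_\rho(t)$ be the least nonnegative number such that

$$\min_{q\in\mathcal A_\varepsilon(t,p)}\langle q,u\rangle\le\hat H(t,u,p)+\omega_\rho(t)|u|\qquad\text{for }|u|\le\rho,\ |p|\le r(\alpha).\tag{4.3}$$

Since $\hat H(t,u,p)\ge-k(t)|p||u|$, we have $\omega_\rho\le(2r(\alpha)+1)k$.

We claim that $\omega_\rho(t)\downarrow0$ as $\rho\downarrow0$, for a.e. $t$. Otherwise there are $s_j\downarrow0$, unit vectors $v_j\to v$, costates $p_j\to p$ and $\eta>0$ with
$$\min_{q\in\mathcal A_\varepsilon(t,p_j)}\langle q,v_j\rangle\ge\hat H(t,s_jv_j,p_j)/s_j+\eta .$$
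The left side is bounded, so $p\in\mathcal N(t)$. Then $\mathcal A(t,p)\subset\mathcal A_\varepsilon(t,p_j)$ for large $j$, and (2.3) contradicts $(2.4^-)$. The claim follows.

Fix $\rho\le1$ with $\int\omega_\rho\le\varepsilon/2$, and fix $\delta\in(0,\varepsilon\rho/2)$. Let $X$ be the set of quintuples $(\lambda,\xi,\theta,e,q)$ such that:

- $\lambda\in[0,1]$ and $\xi\in\rho B$;
- $\theta$ is an $\mathbb R^n$-valued measure on $[\alpha,\beta]$ of total variation at most $\varepsilon$;
- $e,q\in L^1$, with $|e|\le(2+\|z\|)k$ and $|q|\le rk$.

With the weak\* topology for $\theta$ and the weak topology for $e$ and $q$, the set $X$ is convex, compact and metrizable. To a point of $X$ attach

$$u(t)=\xi+\int_\alpha^t(e-\dot z),\qquad c=\frac{\rho}{\max(\rho,\|u\|)},\qquad v=cu,$$
$$P(t)=-\lambda\zeta+c\int_t^\beta q-\theta([t,\beta]).$$

Then $\|v\|\le\rho$ and $|P(t)|+1\le r(t)$. Map this point to the set of $(\lambda',\xi',\theta',e',q')\in X$ for which

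1. $\lambda'$ maximizes $\lambda'\big(\langle\zeta,v(\beta)-v(\alpha)\rangle+\delta\big)$;
2. $\xi'$ maximizes $\langle P(\alpha)+\lambda\zeta,\xi'\rangle$;
3. $\theta'$ maximizes $\int\langle v,d\theta'\rangle$;
4. $e'(t)$ maximizes $\langle P(t),\cdot\rangle$ over $F(t,z(t)+v(t))$, a.e.;
5. $q'(t)\in\mathcal A_\varepsilon(t,P(t))$ and $\langle q',v\rangle\le\hat H(t,v,P)+\omega_\rho|v|$, a.e.

The image is convex. It is nonempty by (4.3) and measurable selection.

The map also has closed graph. Along a convergent sequence in $X$, the arcs $v$ converge uniformly and the vectors $P(\alpha)$ converge. By Helly's theorem the functions $P$ converge in $L^1$, hence a.e. along a subsequence. Conditions 1–3 pass to the limit by continuity. Conditions 4 and 5 define convex sets with closed graph in $(v(t),P(t))$, so they pass to the limit by Mazur's theorem, as in [2, Theorem 1.4.1].

The Kakutani–Fan–Glicksberg theorem [8] gives a fixed point. At that point, integration by parts and conditions 3–5 yield

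$$-\lambda\langle\zeta,v(\beta)\rangle-\langle P(\alpha),v(\alpha)\rangle=c\int_\alpha^\beta\big(\hat H(t,v,P)-\langle q,v\rangle\big)dt+\varepsilon\|v\|\ge\frac\varepsilon2\|v\| .$$

By condition 2, $\langle P(\alpha)+\lambda\zeta,v(\alpha)\rangle\ge0$. Hence

$$\lambda\langle\zeta,v(\beta)-v(\alpha)\rangle\le-\frac\varepsilon2\|v\|.\tag{4.4}$$

By condition 1 the left side is at least $-\delta$, so $\|v\|<\rho$. Thus $c=1$ and $z+v$ is a trajectory. Minimality of $z$ gives $\langle\zeta,v(\beta)-v(\alpha)\rangle\ge0$. So $\lambda=1$ by condition 1, and $v=0$ by (4.4).

It follows that $\xi=0$, whence $P(\alpha)=-\zeta$ by condition 2. It also follows that $e=\dot z$, whence $P(t)\in\mathcal N(t)$ a.e. by condition 4.

Now let $\varepsilon\downarrow0$. Along a subsequence the functions $q$ converge weakly, and the functions $P$ converge uniformly to an arc $p$. This arc has $p(\alpha)=p(\beta)=-\zeta$, and $-\dot p$ is the weak limit of $q$. Condition 5, the closed graph of $\mathcal A(t,\cdot)$ and Mazur's theorem give $-\dot p\in\mathcal A(t,p)$ a.e. ∎

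To prove (b), let $z$ minimize a test $L$. Define, in the state $(x,x_0)$,

$$\tilde F(t,x,x_0)=\Big\{(e,e_0):\ e\in F(t,x),\ L(t,x,e)\le e_0\le1+\max_{e'\in F(t,x)}L(t,x,e')\Big\}.$$

This is convex valued and satisfies (H1) and (H2) with a larger $k$. The trajectory $(z,\int L(t,z,\dot z))$ minimizes $x_0(\beta)-x_0(\alpha)$. Costates satisfying the maximum condition along it have the form $(p,-\lambda)$ with $\lambda\ge0$. For $\lambda\ge0$ put

$$\tilde{\mathcal A}(t,(p,-\lambda))=\operatorname{co}\{(q-\lambda l_x,0):\ l\in\partial L(t,z,\dot z),\ q\in\mathcal A(t,p-\lambda l_e)\},$$

and let $\tilde{\mathcal A}$ be empty for $\lambda<0$. It has the properties in Definition 2.1. If it satisfies $(2.4^-)$ for $\tilde F$, then Lemma 4.1 gives a costate $(p,-1)$, and $p$ satisfies (2.1).

To check $(2.4^-)$, take sequences $s_j\downarrow0$, $v_j\to v$ and $(p_j,\lambda_j)\to(p,\lambda)$ that realize the finite lower limit (2.3) for $\tilde F$. The extra state component plays no part. Replacing a negative $\lambda_j$ by $0$ does not increase the quotient for large $j$, so assume $\lambda_j\ge0$.

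Put $x_j=z+s_jv_j$, and let $e_j$ maximize $\langle p_j,e\rangle-\lambda_jL(t,x_j,e)$ over $F(t,x_j)$. By convexity there is $l^j\in\partial L(t,x_j,e_j)$ such that $e_j$ also maximizes $\langle p_j-\lambda_jl^j_e,\cdot\rangle$ over that set. The numerator in (2.3) for $\tilde F$ is therefore

$$\hat H(t,s_jv_j,p_j-\lambda_jl_e^j)-\lambda_js_j\langle l^j_x,v_j\rangle+\lambda_jd_j,\tag{4.5}$$

where
$$d_j=L(t,z,\dot z)-L(t,x_j,e_j)+\langle l^j,(x_j-z,\,e_j-\dot z)\rangle\ge0 .$$

The sum (4.5) tends to $0$, and each of its terms is bounded below by $-O(s_j)$. So each term tends to $0$.

If $\lambda>0$, then $d_j\to0$. Since $l^j$ is a $d_j$-subgradient at $(z,\dot z)$, a subsequence converges to some $l\in\partial L(t,z,\dot z)$. If $\lambda=0$, take any $l$ in that set. In both cases $p-\lambda l_e\in\mathcal N(t)$, and the limit of (4.5) divided by $s_j$ is at least

$$D^-(t,p-\lambda l_e;v)-\lambda\langle l_x,v\rangle\ \ge\ \min_{q\in\mathcal A(t,p-\lambda l_e)}\langle q-\lambda l_x,v\rangle .$$

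This is the required inequality. ∎

### Proof of Corollary 2.3

Fix $t$ and $p\in\mathcal N(t)$. Let $K=\operatorname{co}\{(f,f_x)(t,z(t),u):u\in U\}$, a compact set. Uniformly for bounded $p'$,
$$\hat H(t,sv,p')=\max_{(e,A)\in K}\langle p',e-\dot z+sAv\rangle+o(s).$$

Taking $e=\dot z$ gives $D^-(t,p;v)\ge\max_{A\in M(t)}\langle p,Av\rangle$.

For the reverse bound, use the minimax theorem and the inequality $\langle p,e-\dot z\rangle\le0$. They give

$$\min_{|p'-p|\le\varepsilon}\frac{\hat H(t,sv,p')}s\le\max_{(e,A)\in K}\Big[\langle p,Av\rangle-\frac\varepsilon s|e-\dot z|\Big]+\varepsilon k(t)|v|+o(1).$$

As $s\downarrow0$, the maximizers on the right have $e\to\dot z$. Hence
$$D^+(t,p;v)=D^-(t,p;v)=\max_{A\in M(t)}\langle A^Tp,v\rangle .$$
By separation, (2.4) now says exactly that the two compact convex sets in the corollary meet. ∎

## 5. Proof of Proposition 2.4

That statement 2 implies statement 1 is the free endtime condition of [6]; see also [19, Theorem 3.1]. The cost multiplier there is nonzero because the final state is unconstrained.

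Assume statement 1. Fix $(\tau,x,p)$ and $y\in\operatorname{ess}_{t\to\tau}H(t,x,p)$. For small $\delta>0$ put $a=\tau-\delta$ and

$$W(b)=\max\{\langle p,x'(b)\rangle:\ x'\text{ is a trajectory on }[a,b],\ x'(a)=x\}.$$

The maximum is attained because $F$ is convex valued, and $W$ is Lipschitz on $[a,\beta]$. Up to time $\tau+\delta$, all these trajectories stay within $O(\delta)$ of $x$.

Let $a\le b_1<b_2\le\tau+\delta$. Truncating a maximizer for $b_2$ bounds $W(b_2)-W(b_1)$ from above. Continuing a maximizer for $b_1$ with velocities that maximize $\langle p,\cdot\rangle$ bounds it from below; such a continuation exists by the existence theorem for upper semicontinuous convex valued inclusions. Together these give

$$\Big|W(b_2)-W(b_1)-\int_{b_1}^{b_2}H(t,x,p)\,dt\Big|\le C\delta\,(b_2-b_1),$$

with $C$ independent of $\delta$. By the definition of an essential value, there is thus a point $b\in(\tau-\delta,\tau+\delta)$ at which $W$ is differentiable and $|W'(b)-y|\le(C+1)\delta$.

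Choose $\Lambda$ as in (3.2) so that the $C^1$ function
$$\bar W(t)=W(b)+W'(b)(t-b)+\Lambda(|t-b|)$$
majorizes $W$ on $[a,\beta]$. A trajectory $z$ attaining $W(b)$ minimizes $g(t,x')=\bar W(t)-\langle p,x'\rangle$ with free final time. Statement 1 gives $W'(b)\in\Theta(b,z(b),p)$.

Letting $\delta\downarrow0$ and using the closed graph, we obtain $y\in\Theta(\tau,x,p)$. Convexity of this set gives statement 2. ∎
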